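# Limits of root-n estimation for mixtures of expected shortfalls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zwingmann and Holzmann (2016) showed that a finite mixture of empirical expected shortfalls is asymptotically normal at rate $\sqrt n$ under a second moment condition, as long as the distribution function is continuous and strictly increasing at the quantiles involved. We determine how far this extends to general mixing measures that satisfy a growth condition at zero. For i.i.d. data with bounded variance and bounded asymptotic variance, we find the minimax risk up to constant factors in the risk and in the sample size. For weights proportional to $\vartheta^j$ on the levels $2^{-j}$, with $1/2<\vartheta<1$, it is of order $\sqrt{\log n/(n\log\log n)}$. For these weights, every estimator fails to be $\sqrt n$-consistent at some fixed distribution with positive density and finite asymptotic variance. Under the growth condition we also characterize the mixing measures that admit a $\sqrt n$-consistent estimator whenever both variances are finite. The empirical estimator achieves this only for a strictly smaller class, which we characterize as well.

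## 1 Introduction

The expected shortfall (ES) averages the quantiles of a profit-and-loss distribution below a given level. Mixing over the level gives the spectral risk measures (Acerbi, 2002). If the mixing measure has finite support, the risk measure is elicitable jointly with the corresponding quantiles (Fissler and Ziegel, 2016).

Zwingmann and Holzmann (2016) used this fact to study the empirical ES when the distribution function $F$ is irregular at the quantile. The empirical quantile may then converge slowly, while the ES keeps its normal limit at rate $\sqrt n$. Their Theorem 6 extends this to finite mixtures, and they raise the problem of mixing measures with infinite support. For one level, an actual gap in the support destroys normality (Stigler, 1973). Bartl and Eckstein (2024) prove a minimax lower bound for the second-order error caused by a small density at the quantile. Neither effect changes the rate $\sqrt n$.

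The empirical estimator of a general spectral risk measure is an L-statistic with a monotone, possibly unbounded score function. Stigler (1974) studied smooth bounded scores, treating fluctuations and bias separately. For sufficiently regular and regularly varying scores, Mason and Shorack (1992) show that a finite positive asymptotic variance characterizes asymptotic normality at rate $\sqrt n$. Scores with jumps are covered by Beutner and Zähle (2010) and Krätschmer, Schied and Zähle (2015); see also Wei and Zitikis (2022). For i.i.d. data and a distortion function $g$, the conditions of Krätschmer, Schied and Zähle imply $\int_{-\infty}^0 g(F)F^{-1/2}\,dx<\infty$. This asks the contributions of the dyadic ranges of levels to be summable. A finite asymptotic variance only asks them to be square summable.

We show that this difference is an obstacle for all estimators. Each atom of the mixing measure puts a kink into the functional. If $F$ is nearly flat at the corresponding quantile, the kink causes a bias that no estimator can remove at an acceptable cost in variance, and these biases accumulate over the levels. Under a growth condition on the mixing measure we determine the resulting minimax risk, up to constants in the risk and in the sample size. We also obtain necessary and sufficient conditions for $\sqrt n$-estimation.

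The use of moment-matching priors and polynomial approximation goes back to Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). For count data it was developed by Jiao et al. (2015), Wu and Yang (2016) and Jiao, Han and Weissman (2018). Here the degree has to be chosen separately for each range of levels, and the errors at different levels are dependent. Ritov and Bickel (1990) showed for other functionals that a finite variance bound need not be attainable at rate $\sqrt n$.

Section 2 introduces the model and the empirical estimator. Section 3 contains the main results, Section 4 two families of examples, and Section 5 a discussion. All proofs are in Section 6.

Throughout, $X_1,\dots,X_n$ are i.i.d. copies of $Y$, which has distribution function $F$ and quantile function $Q$. We write $dQ$ for the Stieltjes measure of $Q$ on $(0,1)$, $F_n$ for the empirical distribution function, and $\Rightarrow$ for convergence in distribution. The symbol $\asymp$ denotes two-sided bounds up to positive constants.

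## 2 Estimating spectral risk measures

Let $es_a=a^{-1}\int_0^aQ(u)\,du$ and let $\mu$ be a probability measure on $(0,1]$. Its concave distortion function and the right derivative of that function are
$$g(u)=\int \min(u/a,1)\,d\mu(a),\qquad J(u)=\int_{(u,1]}a^{-1}\,d\mu(a).$$
The spectral risk measure is
$$\nu(F)=\int es_a\,d\mu(a)=\int_0^1Q(u)J(u)\,du=\int_{\mathbb R}\big(1_{x>0}-g(F(x))\big)\,dx .$$
Its empirical estimator is $\widehat\nu_n=\nu(F_n)$. For finitely supported $\mu$ this is the estimator of Zwingmann and Holzmann, and their asymptotic variance equals
$$\sigma_\mu^2(F)=\iint (u\wedge v-uv)\,J(u)J(v)\,dQ(u)\,dQ(v).$$
For general $\mu$ we take this formula as the definition, and put
$$\|F\|^2=\operatorname{Var}(Y)+\sigma^2_\mu(F),\qquad \mathcal F_\mu=\{F:\|F\|<\infty\}.$$
The following growth condition is in force throughout.

**Assumption [H]:** There is $H\ge1$ such that $g(u)\le Hu\,(1+J(u))$ for $0<u<1$.

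Since $g(u)=uJ(u)+\mu((0,u])$, this limits the mass of $\mu$ near zero. It holds if $J$ is bounded and for $g(u)=u^r$, $0<r<1$. It requires no smoothness of $J$.

Let $B_ng(u)=\mathbb E\,g(N/n)$ with $N\sim\mathrm{Bin}(n,u)$, and put $\beta_n=g-B_ng\ge0$.

**Proposition 1.** *Let [H] hold and $F\in\mathcal F_\mu$. Then $\nu(F)$ is finite, and*
$$\operatorname{Var}(\widehat\nu_n)\le 2H^2\|F\|^2/n,\qquad \mathbb E\,\widehat\nu_n-\nu(F)=\int\beta_n\,dQ .$$

Thus only the bias can spoil the rate of $\widehat\nu_n$.

We call $F$ *elementary* if $Q$ is continuous, strictly increasing and piecewise linear on every interval $[\eta,1]$, $\eta>0$. Such an $F$ has a positive density in the interior of its support, which is an interval. An elementary $F\in\mathcal F_\mu$ satisfies the assumptions of Zwingmann and Holzmann at every level in $(0,1)$. All our lower bounds use elementary distributions only.

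## 3 Minimax theory for spectral risk measures

We study the minimax risk over all estimators $T$ based on $n$ observations,
$$\mathcal R_n=\inf_T\ \sup_{\|F\|\le1}\mathbb E_F|T-\nu(F)| .$$
Put
$$\alpha_j=2^{-j},\qquad I_j=(\alpha_j/2,\alpha_j],\qquad A_j=[\alpha_j/4,2\alpha_j],\qquad \tau(x)=\sqrt{\log(e/x)} .$$
For $j\ge3$ and real $s\ge0$, the relative error of best polynomial approximation of $g$ on $A_j$ is
$$E_j(s)=\frac1{g(\alpha_j)}\ \inf_{\deg P\le s}\ \sup_{A_j}|g-P| .$$
Let $\mathcal B$ be the set of non-negative sequences $x=(x_j)_{j\ge3}$ with $\sum x_j^2\le1$. Terms with $x_j=0$ are omitted from all sums. For real $n>0$ define the non-increasing function
$$\rho(n)=n^{-1/2}+\sup_{x\in\mathcal B}\ \sum_{j\ge3}x_j\sqrt{\alpha_j}\;E_j\big(\tau(x_j)\sqrt{n\alpha_j}\big).$$

**Theorem 2.** *Let [H] hold. There are an absolute constant $K\ge1$ and constants $c,C>0$ depending only on $H$ such that the following hold.*

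*a. For all $n\ge2$,*
$$c\,\rho(Kn)\le\mathcal R_n\le C\,\rho(n/K).$$
*The lower bound holds already over elementary $F$. The upper bound is achieved by an estimator whose root mean square error is at most $C\rho(n/K)\|F\|$ for every $F\in\mathcal F_\mu$.*

*b. Let $\delta_n\ge n^{-1/2}$ satisfy $\liminf_n\delta_n/\rho(Kn)=0$. For every sequence of estimators $(T_n)$ there is an elementary $F\in\mathcal F_\mu$, not depending on $n$, with*
$$\limsup_{n\to\infty}\ \mathbb P_F\big(|T_n-\nu(F)|\ge\delta_n\big)\ge1/4 .$$

Whether the rate $\sqrt n$ is possible can be read off from the concentration of $\mu$. For $s>0$ let
$$\omega_j(s)=\frac1{g(\alpha_j)}\sup\big\{\mu(B):B\subset I_j\text{ an interval of length at most }\alpha_j/s\big\}\in[0,1],$$
and put
$$\Omega_n=1+\sup_{x\in\mathcal B}\sum_{3\le j\le\log_2n}\frac{x_j}{\tau(x_j)}\,\omega_j\big(\tau(x_j)\sqrt{n\alpha_j}\big),\qquad
\Lambda_n=1+\Big(\sum_{3\le j\le \log_2n}\omega_j\big(\sqrt{n\alpha_j}\big)^2\Big)^{1/2}.$$

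**Theorem 3.** *Let [H] hold.*

*a. There are estimators with $\sqrt n\,(T_n-\nu(F))=O_{\mathbb P}(1)$ for every $F\in\mathcal F_\mu$ if and only if $\sup_n\Omega_n<\infty$. Otherwise every sequence of estimators fails at some elementary $F\in\mathcal F_\mu$.*

*b. For $n\ge2$, with constants depending only on $H$,*
$$\sup_{\|F\|\le1}\mathbb E_F|\widehat\nu_n-\nu(F)|\asymp\Lambda_n/\sqrt n .$$
*If $\sup_n\Lambda_n<\infty$, then $\sqrt n\,(\widehat\nu_n-\nu(F))\Rightarrow\mathcal N(0,\sigma^2_\mu(F))$ for every $F\in\mathcal F_\mu$ with $Q$ continuous on $(0,1)$. Otherwise this sequence is not tight for some elementary $F\in\mathcal F_\mu$.*

**Remark.** The failure comes from flat stretches of $F$. Suppose that $F\in\mathcal F_\mu$, that $Q$ is locally absolutely continuous, and that $\sup_{I_j}Q'/\inf_{I_j}Q'$ is bounded in $j\ge3$. Then the normal limit in part b holds for every $\mu$ satisfying [H]. This is shown at the end of the proof of Theorem 3.

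For atoms at the dyadic levels the rates become explicit.

**Theorem 4.** *Let [H] hold. All constants below depend only on $H$.*

*a. Let $\mu=\sum_{j\ge1}p_j\delta_{\alpha_j}$ and $w_j=p_j/g(\alpha_j)$. Let $R_n$ be the smallest $R\ge1$ with*
$$\sum_{3\le j\le\log_2n}\frac{w_j^2}{\log(eR/w_j)}\le R^2 ,$$
*where terms with $w_j=0$ vanish. Then $\mathcal R_n\asymp R_n/\sqrt n$ for $n\ge2$. Moreover,*
$$\sup_n\Omega_n<\infty\iff\sum_j\frac{w_j^2}{\log(e/w_j)}<\infty,\qquad\quad \sup_n\Lambda_n<\infty\iff\sum_jw_j^2<\infty .$$

*b. For every $\mu$ satisfying [H] and $n\ge16$, we have $\mathcal R_n\le C\sqrt{\log n/(n\log\log n)}$.*

## 4 Examples

### 4.1 Geometric weights

Let $p_j=(1-\vartheta)\vartheta^{j-1}$ with $0<\vartheta<1$. For $\alpha_{j+1}\le u<\alpha_j$ we have $\mu((0,u])=\vartheta^j$ and $uJ(u)\ge p_j/2$, so [H] holds. From $g(\alpha_j)=\sum_{l\le j}2^{l-j}p_l+\vartheta^j$ we obtain
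$$w_j\asymp(2\vartheta)^j\ \ (\vartheta<1/2),\qquad w_j=\frac1{j+1}\ \ (\vartheta=1/2),\qquad w_j\asymp1\ \ (\vartheta>1/2).$$
Hence the normal limit of Zwingmann and Holzmann extends to all $F\in\mathcal F_\mu$ with continuous $Q$ exactly when $\vartheta\le1/2$. For $\vartheta>1/2$,
$$\mathcal R_n\asymp\sqrt{\frac{\log n}{n\log\log n}},\qquad \sup_{\|F\|\le1}\mathbb E_F|\widehat\nu_n-\nu(F)|\asymp\sqrt{\frac{\log n}n}.$$
In particular, Theorem 4b cannot be improved.

Write $\vartheta=2^{-r}$ with $0<r<1$. Then $g(u)\asymp u^r$, so the smooth distortion $u^r$ has the same class $\mathcal F_\mu$. For it $\omega_j(s)=O(1/s)$, and $\Lambda_n$ is bounded. The rate $\sqrt n$ is therefore lost by discretizing the mixing measure.

Finally, keep only the first $k\ge3$ atoms and renormalize, still with $\vartheta>1/2$. Then [H] holds uniformly in $k$. For all $n\ge2^k$ the minimax risk is of order $\sqrt{k/(n\log k)}$, and the maximal risk of $\widehat\nu_n$ is of order $\sqrt{k/n}$, with constants depending only on $\vartheta$. The asymptotic variance is at most one throughout the class. These factors therefore measure the non-uniformity of the finite-mixture limit theorem.

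### 4.2 A mixture for which only the empirical estimator fails

Let $G_2=0$ and $G_j=\exp\sqrt{j/\log j}$ for $j\ge3$. Take $p_1=p_2=0$ and $p_j$ proportional to $2^{-j}(G_j-G_{j-1})$ for $j\ge3$. Then $J$ is proportional to $G_j$ on $[\alpha_{j+1},\alpha_j)$. Since $G_{j+1}/G_j\to1$, we have $g(\alpha_j)\asymp2^{-j}G_j$. So [H] holds and $w_j\asymp(j\log j)^{-1/2}$.

The series $\sum w_j^2$ diverges, while $\sum w_j^2/\log(e/w_j)$ converges. Hence $\widehat\nu_n$ is not $\sqrt n$-consistent at some elementary $F\in\mathcal F_\mu$, whereas the estimator of Theorem 2a is $\sqrt n$-consistent on all of $\mathcal F_\mu$.

## 5 Conclusions and discussion

For finitely many levels, flatness of $F$ at the quantiles does not affect the rate at which a spectral risk measure can be estimated. For infinitely many levels it can, even if the asymptotic variance is finite. Under [H] the largest possible loss in the minimax risk is a factor of order $\sqrt{\log n/\log\log n}$.

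For general $\mu$ the two bounds in Theorem 2a differ by a constant factor in the sample size. For dyadic atoms they are of the same order. We do not obtain sharp constants or a limit distribution for the new estimator, and we do not treat mixing measures that violate [H]. The lower bounds carry over to any time series model that contains the i.i.d. model considered here. The upper bounds use independence.

## 6 Proofs

In this section $c,C>0$ are absolute constants that may change from line to line. We write $X_i=Q(U_i)$ with independent uniform $U_i$, and $\Gamma_n(u)=n^{-1}\sum_i1_{U_i\le u}$. Then $F_n=\Gamma_n\circ F$. If $f(0)=f(1)=0$, then $\int f(F(x))\,dx=\int f\,dQ$.

### 6.1 Proof of Proposition 1

Put $\gamma(u)=g(u)/u$. By concavity, $\gamma$ is non-increasing, $\gamma\ge\max(1,J)$, $g(2u)\le 2g(u)$, and
$$|g(v)-g(u)|\le\gamma(u)\,|v-u|. \tag{1}$$
Consequently
$$0\le\beta_n(u)\le g(u)\min\{1,(nu)^{-1/2}\}. \tag{2}$$
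Define $\|F\|_*$ like $\sigma_\mu(F)$, with $\gamma$ in place of $J$. The kernel $u\wedge v-uv$ is non-negative and positive semidefinite, and the weight $1$ gives $\operatorname{Var}(Y)$. So [H] yields
$$\|F\|/\sqrt2\le\|F\|_*\le\sqrt2H\,\|F\| . \tag{3}$$
Let $\kappa_j=g(\alpha_j)\alpha_j^{-1/2}\,dQ(I_j)$ for $j\ge1$. The kernel is at least $\alpha_j/4$ on $I_j\times I_j$, at most $2^{-|i-j|/2}\sqrt{\alpha_i\alpha_j}$ on $I_i\times I_j$, and everywhere at least $u(1-u)v(1-v)$. Therefore
$$\tfrac12\|\kappa\|_{\ell^2}\le\|F\|_*\le5\|\kappa\|_{\ell^2}+dQ\big((\tfrac12,1)\big),\qquad \int g(u)(1-u)\,dQ(u)\le\|F\|_* . \tag{4}$$
The last inequality and $1-g(u)\le1-u$ show that $\nu(F)$ is finite.

**Lemma 5.** *Let $h:\{0,1\}^n\to\mathbb R$ satisfy $h(0,\dots,0)=0$ and $h(1,\dots,1)=1$. Put*
$$T=\int\big(1_{x>0}-h(1_{X_1\le x},\dots,1_{X_n\le x})\big)\,dx,\qquad Z(u)=h(1_{U_1\le u},\dots,1_{U_n\le u}).$$
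*For $F\in\mathcal F_\mu$ we have $\mathbb ET-\nu(F)=\int(g-\mathbb EZ)\,dQ$. If $\operatorname{Var}Z(u)\le V^2\gamma(u)^2u(1-u)$ for all $u$, then $\operatorname{Var}T\le V^2\|F\|_*^2$.*

*Proof.* We have $T-\nu(F)=\int(g-Z)\,dQ$, which gives the bias. For the variance we use the tensorization of maximal correlation (Witsenhausen, 1975). Expand $Z(u)$ in the orthonormal products $\prod_{i\in S}(1_{U_i\le u}-u)/\sqrt{u(1-u)}$, with coefficients $h_S(u)$. Let $\varrho\in[0,1]$ be the correlation of $1_{U_1\le u}$ and $1_{U_1\le v}$. By Cauchy–Schwarz,
$$\operatorname{Cov}(Z(u),Z(v))=\sum_{S\ne\emptyset}\varrho^{|S|}h_S(u)h_S(v)\le V^2\gamma(u)\gamma(v)(u\wedge v-uv).$$
Now integrate. ∎

Take $Z(u)=g(\Gamma_n(u))$. By (1) the lemma applies with $V=n^{-1/2}$, so
$$\operatorname{Var}(\widehat\nu_n)\le\|F\|_*^2/n. \tag{5}$$
Together with (3) this proves Proposition 1. ∎

### 6.2 General auxiliary results

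We have $\beta_n=\int a^{-1}\beta_{n,a}\,d\mu(a)$, where $\beta_{n,a}(u)=u\wedge a-\mathbb E[\Gamma_n(u)\wedge a]$. Thus $\beta_{n,a}(u)$ equals $\mathbb E(\Gamma_n(u)-a)_+$ for $u\le a$ and $\mathbb E(a-\Gamma_n(u))_+$ for $u\ge a$. By Chebyshev's inequality,
$$a^{-1}\beta_{n,a}(u)\le4(1-u)/(nu)\qquad\text{for }a\le u/2. \tag{6}$$

**Lemma 6.** *Let $0<\eta<1$ and $F\in\mathcal F_\mu$. Then $\sqrt n\int_{(\eta,1)}\beta_n\,dQ\le C\eta^{-2}\|F\|_*$. If $Q$ is continuous, the left side tends to zero.*

*Proof.* By (6) and (4), the levels $a\le\eta/2$ contribute at most $4\eta^{-2}n^{-1/2}\|F\|_*$. The level $a=1$ contributes nothing. For $a<1$ the function $\beta_{n,a}$ vanishes at $0$ and $1$. It is convex on $[0,a]$ and on $[a,1]$, because $B_n$ preserves concavity. Also $\beta_{n,a}(a)\le\frac12\sqrt{a(1-a)/n}$. Hence
$$\sqrt n\,\beta_{n,a}(u)\le\frac{u\wedge a-ua}{2\sqrt{a(1-a)}} .$$
Since $\int(u\wedge a-ua)\,dQ(u)=\operatorname{Cov}(1_{U_1>a},X_1)$, the $dQ$-integral of the right side is at most $\|F\|_*/2$. Integrating against $a^{-1}d\mu(a)$ over $a>\eta/2$ gives the bound. For $u\ne a$ we have $\beta_{n,a}(u)=O(1/n)$, so the last claim follows by dominated convergence. ∎

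Let $A$ be a compact interval with length $|A|$ and midpoint $u_A$, and let $\|\cdot\|_A$ be the supremum norm on $A$. For continuous real $f$, let $\operatorname{dist}_d(f)$ be the distance in this norm from $f$ to the polynomials of degree at most $d$. We use the following classical facts (Achieser, 1956; DeVore and Lorentz, 1993).

**(P1)** *Jackson's theorems.* For integers $d\ge1$,
$$\operatorname{dist}_d(f)\le C\sup\big\{|f(u+h)-2f(u)+f(u-h)|:\ u\pm h\in A,\ 0\le h\le|A|/d\big\}.$$
For $f\in C^1$ also $\operatorname{dist}_d(f)\le C|A|d^{-1}\operatorname{dist}_{d-1}(f')$. If $f$ is $\ell$-Lipschitz and $d\ge0$, some polynomial of degree at most $d$ satisfies $\|f-P\|_A\le C\ell|A|/(1+d)$ and $\|P'\|_A\le C\ell$. (Extend $f$ by constants to the concentric interval of twice the length, substitute a cosine, and convolve with Jackson's kernel.)

**(P2)** *Duality.* There are probability measures $\Pi_0,\Pi_1$ on $A$ that agree on polynomials of degree at most $d$ and satisfy $\int f\,d(\Pi_1-\Pi_0)=2\operatorname{dist}_d(f)$.

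**(P3)** *Analytic functions.* Let $\mathcal E_b=\{u_A+\frac12|A|\cos\zeta:|\operatorname{Im}\zeta|\le b\}$. A polynomial $P$ of degree at most $d$ is bounded by $e^{bd}\|P\|_A$ on $\mathcal E_b$ (Bernstein). If $f$ is real on $A$, and analytic and bounded by $M$ on $\mathcal E_b$, then $\operatorname{dist}_d(f)\le3Me^{-bd}$ (Achieser).

**(P4)** *Bernstein's lower bound.* On $[-1,1]$ we have $\operatorname{dist}_d(|\cdot|)\ge c/d$ for $d\ge1$.

The function $g$ is $4g(\alpha_j)/\alpha_j$-Lipschitz on $A_j$, so (P1) gives
$$E_j(s)\le C/(1+s). \tag{7}$$
Let $A_j'=[3\alpha_j/8,3\alpha_j/2]$ and let $P$ have degree at most $d$, with $d>0$. For real $\varphi$ we have $|\cos\zeta-\cos\varphi|\ge|\operatorname{Im}\zeta|\,|\sin\varphi|$. Hence (P3), followed by Cauchy's estimate on the circle of radius $k\alpha_j/d$, gives for $u\in A_j'$, $z\in\mathbb C$ and $k\ge1$
$$|P(z)|\le\|P\|_{A_j}e^{Cd|z-u|/\alpha_j},\qquad \frac{|P^{(k)}(u)|}{k!}\le\|P\|_{A_j}\Big(\frac{Cd}{k\alpha_j}\Big)^k . \tag{8}$$

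**Lemma 7.** *Let $j\ge3$, $N\sim\mathrm{Bin}(m,u)$ and $y=m\alpha_j$. Let $P$ have degree at most $d$, where $0<d\le y$, and let $\widehat P(N)$ be the unbiased estimator of $P(u)$. There is an absolute constant $C_1$ such that the following hold.*

*a. For $u\in A_j'$, $\ \operatorname{Var}\widehat P\le e^{C_1d^2/y}\min\{\|P\|^2_{A_j},\ \|P'\|_{A_j}^2\,u/m\}$.*

*b. For all $u\in(0,1)$, with $\bar u=\max(u,\alpha_j)$, $\ \mathbb E\widehat P^2\le\|P\|^2_{A_j}e^{C_1d\bar u/\alpha_j}$.*

*Proof.* Write $N$ as a sum of independent Bernoulli variables $\xi_i$, and put $a_k=P^{(k)}(u)/k!$. By uniqueness of symmetric unbiased estimators,
$$\widehat P=\sum_ka_k\binom mk^{-1}\sum_{|S|=k}\prod_{i\in S}(\xi_i-u).$$
Orthogonality and $\binom mk\ge(m/k)^k$ give
$$\operatorname{Var}\widehat P\le\sum_{1\le k\le d}a_k^2\,(uk/m)^k .$$
For $u\in A_j'$, (8) bounds this by $\|P\|_{A_j}^2\sum_k(Cd^2/y)^k/k!$. Applying (8) to $P'$, whose coefficient of order $k-1$ is $ka_k$, gives the second bound in a.

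For b, use the first part of (8) centred at $\alpha_j$, and Cauchy's estimate on $|z-u|=\bar u$. This yields $|a_k|\le\|P\|_{A_j}e^{Cd\bar u/\alpha_j}\bar u^{-k}$ for $k\ge0$. The claim follows because $uk/(m\bar u^2)\le d/y\le1$. ∎

### 6.3 Proof of Theorem 2

**Step 1.** *A family of distribution functions with flat stretches.*

Let $M\subset\{3,4,\dots\}$ be a set whose elements differ by at least $5$. The intervals $W_j=(\alpha_j/8,4\alpha_j]$, $j\in M$, are then disjoint. Choose $z_j\ge0$ with $\sum z_j^2\le1$, and $0<\eta_j\le\alpha_j/2$. Let $\upsilon_j$ be the uniform distribution on $[\alpha_j-\eta_j,\alpha_j]$. Define $F^0$ through its quantile function by $Q^0(1)=0$ and
$$dQ^0=du+\sum_{j\in M}\Delta_j\upsilon_j,\qquad \Delta_j=z_j\sqrt{\alpha_j}/g(\alpha_j).$$
For $t\in\prod_{j\in M}A_j$ let $\Psi_t$ be the following homeomorphism of $[0,1]$. It is the identity outside the $W_j$. On $W_j$ it fixes the endpoints, maps $\alpha_j$ to $t_j$, and is linear on either side of $\alpha_j$. All its slopes lie in $[1/7,3]$.

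The distribution function $F_t=\Psi_t\circ F^0$ is elementary, and its quantile measure is the image of $dQ^0$ under $\Psi_t$. The image of $du$ has density at most $7$, and the image of $\upsilon_j$ lives on $W_j$. So (4) gives
$$\|F_t\|_*\le C. \tag{9}$$

**Step 2.** *A lower bound for finitely many levels.*

**Lemma 8.** *There are absolute constants $K$ and $C_3$ with the following property. Let $M_0\subset M$ be finite and $0<\lambda\le1$. For $j\in M_0$ let $z_j=\lambda x_j$, where $x_j>0$, $\sum x_j^2\le1$ and $n\alpha_j\ge K\tau(x_j)^2$. Put*
$$S=\sum_{j\in M_0}x_j\sqrt{\alpha_j}\,E_j\big(\tau(x_j)\sqrt{Kn\alpha_j}\big).$$
*Suppose that the $\eta_j$, $j\in M_0$, are below a threshold depending only on $n,\mu,M_0$. Then there is a prior $\Pi$ for $(t_j)_{j\in M_0}$ such that, for every estimator $T$ and all values of the remaining coordinates of $t$,*
$$\int\mathbb P_{F_t}\big(|T-\nu(F_t)|\ge\lambda S-C_3n^{-1/2}\big)\,d\Pi\ge1/4 .$$

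*Proof.* Fix $j\in M_0$ and write $\alpha=\alpha_j$, $y=n\alpha$, $\tau=\tau(x_j)$ and $d=\lfloor\tau\sqrt{Ky}\rfloor$. For $K\ge4$ we have $\sqrt y\le\tau\sqrt{Ky}/2\le d\le y$. Let $\Pi_{j,0},\Pi_{j,1}$ be the measures of (P2) for $g$ on $A_j$ and degree $d$. Put $\Pi_i=\bigotimes_{j\in M_0}\Pi_{j,i}$ and $\Pi=(\Pi_0+\Pi_1)/2$.

For $b\le1/4$, every point $z$ of the ellipse $\mathcal E_b$ around $A_j$ satisfies $\alpha/5\le\operatorname{Re}z\le3\alpha$ and $|\operatorname{Im}z|\le\alpha b$. Put $p(z)=(z-\alpha/8)/|W_j|$ and let $N_j\sim\mathrm{Bin}(n,|W_j|)$. For $0<\operatorname{Re}w<1$,
$$|w|+|1-w|\le1+\frac{(\operatorname{Im}w)^2}{2\operatorname{Re}w\,(1-\operatorname{Re}w)} .$$
Hence, for an absolute constant $C_2\ge2$,
$$\sup_{\mathcal E_b}\,(|z|+|1-z|)^n\le e^{C_2yb^2},\qquad \mathbb E\sup_{\mathcal E_b}\,\big(|p(z)|+|1-p(z)|\big)^{N_j}\le e^{C_2yb^2}. \tag{10}$$
Take $b=d/(2C_2y)\le1/4$ and $K=80C_2$. Then
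$$e^{C_2yb^2-bd}=e^{-d^2/(4C_2y)}\le e^{-5\tau^2}\le x_j^2/120. \tag{11}$$

*The two mixtures are close.* The variables $F^0(X_i)$ determine the sample and have distribution function $\Psi_t$. Let $N_j$ count those in $W_j$, and let $N_j^-$ count those in $(\alpha_j/8,\alpha_j]$. With the other coordinates fixed, these counts are sufficient for $(t_j)_{j\in M_0}$. The law of $(N_j)$ does not depend on $t$. Given $(N_j)$, the $N_j^-$ are independent $\mathrm{Bin}(N_j,p(t_j))$ variables.

Given $N_j$, the probability of any event determined by $N_j^-$ is a polynomial in $t_j$. Its modulus at $z$ is at most $(|p(z)|+|1-p(z)|)^{N_j}$. Its integrals under $\Pi_{j,0}$ and $\Pi_{j,1}$ differ by at most twice its distance from the polynomials of degree $d$. By (P3), (10) and (11), the expected total variation distance between the two mixed conditional laws of $N_j^-$ is at most $x_j^2/20$. Summing over $j$, the laws of the sample under $\Pi_0$ and $\Pi_1$ are within total variation distance $1/20$.

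*The bias of $\widehat\nu_n$ differs under the two priors.* We have
$$(B_ng)'(z)=\sum_{k=0}^{n-1}n\Big[g\Big(\frac{k+1}n\Big)-g\Big(\frac kn\Big)\Big]\binom{n-1}kz^k(1-z)^{n-1-k}.$$
The factor $n[\,\cdots]$ lies between $0$ and $\gamma((k+1)/n)\le\gamma(\alpha)(1+y/(k+1))$. So on $\mathcal E_b$,
$$|(B_ng)'(z)|\le\gamma(\alpha)(1+\alpha/|z|)(|z|+|1-z|)^n\le6\gamma(\alpha)e^{C_2yb^2}.$$
By (P1), (P3) and (11), $\operatorname{dist}_d(B_ng)\le Cg(\alpha)x_j^2/\sqrt y$ on $A_j$. Therefore
$$\int\beta_n\,d(\Pi_{j,1}-\Pi_{j,0})\ge g(\alpha)\big(2E_j(d)-Cx_j^2/\sqrt y\big).$$
Let $D(t)=\sum_{j\in M_0}\Delta_j\beta_n(t_j)$, and let $D_i$ be its mean under $\Pi_i$. Then
$$D_1-D_0\ge2\lambda S-Cn^{-1/2}. \tag{12}$$
Under each $\Pi_i$ the summands of $D(t)$ are independent, and by (2) they lie in $[0,4x_jn^{-1/2}]$. So $D(t)$ has variance at most $16/n$.

*Reduction to a test.* The bias of $\widehat\nu_n$ under $F_t$ is $\int\beta_n\circ\Psi_t\,dQ^0$, and it has three parts.

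- The Lebesgue part of $dQ^0$ contributes at most $14n^{-1/2}$, by (2).
- The terms with $j\notin M_0$ contribute a number $b_0$ that depends only on the fixed coordinates.
- The terms with $j\in M_0$ contribute $D(t)$ up to an error $n^{-1/2}$, once the $\eta_j$ are small. This follows from uniform continuity of $\beta_n$.

By (5), (9) and Chebyshev's inequality, under the prior $\Pi_i$ the event
$$|\widehat\nu_n-\nu(F_t)-b_0-D_i|\le Cn^{-1/2} \tag{13}$$
has probability at least $9/10$.

Decide for $i=1$ if $\widehat\nu_n-T-b_0>(D_0+D_1)/2$, and for $i=0$ otherwise. By (12), for a suitable $C_3$ this decision is correct whenever (13) holds and $|T-\nu(F_t)|<\lambda S-C_3n^{-1/2}$. The two error probabilities of any test sum to at least $19/20$. So the probability in the lemma is at least $(19/20-2/10)/2>1/4$. ∎

**Step 3.** *The lower bounds in parts a and b.*

Put $y_j=n\alpha_j$, and choose $x\in\mathcal B$ attaining the supremum in $\rho(Kn)$ up to $n^{-1/2}$. By (7), the $j$-th term of that sum is at most $Cn^{-1/2}x_j\min(1,\sqrt{y_j})$.

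If $y_j<K\tau(x_j)^2$, then $x_j\le e^{1-y_j/K}$. As the $y_j$ form a geometric sequence, these terms sum to at most $Cn^{-1/2}$. For any $j_0\ge3$, the terms with $j<j_0$ sum to at most $C\sqrt{j_0/n}$. Among the finitely many remaining indices keep the best residue class modulo $5$. This gives a set $M_0\subset[j_0,\infty)$ as in Lemma 8 with
$$S\ge\tfrac15\big(\rho(Kn)-C\sqrt{j_0/n}\big). \tag{14}$$

For part a, take $j_0=3$, $M=M_0$ and $\lambda=1$. By (3) and (9), rescaling the observations by an absolute factor gives $\|F_t\|\le1$. So the minimax risk over elementary $F$ is at least $c\rho(Kn)-Cn^{-1/2}$.

It remains to bound this risk below by $c_Hn^{-1/2}$, with $c_H>0$ depending only on $H$. Put $u_0=1/(4H)$. Then $J(u_0)\ge1/2$, since otherwise $1=g(1)\le g(u_0)+J(u_0)<3/8+1/2$. With $h=1/(2\sqrt n)$, compare the uniform law on $[0,1]$ with the density that equals $1+h$ on $[0,\frac12]$ and $1-h$ on $(\frac12,1]$. Both have $\|F\|\le C$, and the $n$-fold products have $\chi^2$-distance at most $e^{1/4}-1$. The quantile functions are ordered and differ by at least $hu/2$ for $u\le1/2$. So the values of $\nu$ differ by at least $hu_0^2/8$. Le Cam's two-point bound and a rescaling finish the lower bound in a.

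For part b we choose sample sizes $n_1<n_2<\cdots$ and finite sets $M_1,M_2,\dots$ inductively. At stage $l$ let $j_0$ exceed all indices used so far by at least $5$, and put $\lambda=2^{-l}$. Since $\rho(Kn)/\delta_n$ is unbounded and $\delta_n\ge n^{-1/2}$, (14) provides $n_l$ and $M_l$ with
$$2^{-l}S-C_3n_l^{-1/2}\ge\delta_{n_l}.$$
Choose $z_j$ and $\eta_j$ on $M_l$ as in Lemma 8. Let $M=\bigcup_lM_l$, so that $\sum z_j^2\le1$, and give $t$ the product of the priors of all stages.

By Lemma 8, the prior mean of $\mathbb P_{F_t}(|T_{n_l}-\nu(F_t)|\ge\delta_{n_l})$ is at least $1/4$ for every $l$. By the reverse Fatou lemma, the prior mean of the limit superior over $l$ is at least $1/4$. Hence some $t$ has the required property.

**Step 4.** *Construction of the estimator.*

Let $m=\lfloor n/2\rfloor$. From now on $y_j=m\alpha_j$ and $\mathcal J=\{j\ge3:y_j\ge4\}$. Let $\varepsilon\in(0,1)$ be an absolute constant, to be fixed in Step 5, and put $\rho_0=\rho(\varepsilon m)$. For integers $l\ge1$ let $P_{j,l}$ be the best approximation of $g$ on $A_j$ of degree at most $\sqrt{\varepsilon y_jl}$, and put
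$$e_j(l)=\sqrt{\alpha_j}\,E_j\big(\sqrt{\varepsilon y_jl}\big).$$
As $\tau(e^{1-l})^2=l$, the definition of $\rho$ gives, for sums over any subset of $\mathcal J$,
$$\sum e^{1-l_j}e_j(l_j)\le\rho_0\qquad\text{whenever}\qquad\sum e^{2-2l_j}\le1. \tag{15}$$
In particular $e_j(1)\le\rho_0$. Let $L_j\ge1$ be the largest integer $L\le y_j$ such that
$$e_j(l)\le4\rho_0e^{1-l}\qquad\text{for all }1\le l\le L, \tag{16}$$
and put $P_j=P_{j,L_j}$. Its degree is at most $\sqrt\varepsilon\,y_j$. We claim that
$$\sum_{j\in\mathcal J}e_j(L_j)^2\le C\rho_0^2. \tag{17}$$
By (16) it suffices to bound $\sum e^{-2L_j}$. The indices with $L_j=\lfloor y_j\rfloor$ contribute at most $C$. All others satisfy $e_j(L_j+1)>4\rho_0e^{-L_j}$. If they contributed at least $1/4$, some subset of them would contribute between $1/4$ and $1$. That would contradict (15) with $l_j=L_j+1$. This proves (17).

Let $\Gamma'$ and $\Gamma''$ be the empirical distribution functions of two disjoint groups of $m$ of the $U_i$. Define
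$$Z(u)=\begin{cases}\widehat P_j\big(m\Gamma''(u)\big)&\text{if }\Gamma'(u)\in I_j\text{ for some }j\in\mathcal J,\\ g(\Gamma''(u))&\text{otherwise.}\end{cases}$$
Let $T$ be the corresponding estimator of Lemma 5. It depends only on $\mu$ and the data.

**Step 5.** *Bias and variance of the estimator.*

Put $\pi_j(u)=\mathbb P(\Gamma'(u)\in I_j)$ and $s_j(u)^2=\mathbb E\big(\widehat P_j(m\Gamma''(u))-g(u)\big)^2$. By independence of the two groups and (1),
$$\operatorname{Var}Z(u)\le\sum_{j\in\mathcal J}\pi_j(u)s_j(u)^2+\frac{\gamma(u)^2u(1-u)}m, \tag{18}$$
$$\mathbb EZ-g=\sum_{j\in\mathcal J}\pi_j\,(P_j-g)-\Big(1-\sum_{j\in\mathcal J}\pi_j\Big)\beta_m . \tag{19}$$

*Terms with $u\in A_j'$.* There are at most three such $j$. Let $P_{j,0}$ be the polynomial of degree at most $\sqrt{\varepsilon y_j}$ from the last part of (P1), and write
$$P_j=P_{j,0}+\sum_{l=1}^{L_j}(P_{j,l}-P_{j,l-1}).$$
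By (16) and $\rho_0\ge(\varepsilon m)^{-1/2}$, the $l$-th difference is bounded on $A_j$ by $Cg(\alpha_j)\alpha_j^{-1/2}\rho_0e^{-l}$. We require $C_1\varepsilon\le1$. By Lemma 7a, the standard deviation of the unbiased estimator of this difference is then at most $e^{l/2}$ times that bound. For $P_{j,0}$ we use Lemma 7a with $\|P'_{j,0}\|_{A_j}\le Cg(\alpha_j)/\alpha_j$. Summing the standard deviations and adding the bias gives
$$s_j(u)^2\le Cg(\alpha_j)^2\alpha_j^{-1}\rho_0^2\le C\rho_0^2\,\gamma(u)^2u(1-u).$$

*Terms with $u\notin A_j'$.* Let $\bar u=\max(u,\alpha_j)$. Chernoff's bound gives $\pi_j(u)\le e^{-2c_1m\bar u}$ with an absolute $c_1>0$. Apply Markov's inequality to the second factorial moments of $m\Gamma'(u)$ and of $m-m\Gamma'(u)$. This gives $\pi_j(u)\le C\min(u/\alpha_j,1-u)^2$. The geometric mean of the two bounds yields
$$\pi_j(u)\le C(1-u)(u/\bar u)\,e^{-c_1m\bar u}.$$
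Both $\|P_j\|_{A_j}$ and $g(u)$ are at most $Cg(\bar u)\le C\gamma(u)\bar u$. We fix $\varepsilon$ so that also $C_1\sqrt\varepsilon\le c_1/2$. Lemma 7b then gives $s_j(u)^2\le C\gamma(u)^2\bar u^2e^{c_1m\bar u/2}$. Since $m\bar u\ge(mu+y_j)/2$, summing over these $j$ gives
$$\sum\pi_js_j^2\le C\gamma(u)^2u(1-u)/m,\qquad \sum\pi_j|P_j-g|\le\sum\pi_js_j\le Cg(u)(1-u)e^{-cmu}.$$

Now (18) and Lemma 5 give $\operatorname{Var}T\le C\rho_0^2\|F\|_*^2$.

For the bias, note that the second case in the definition of $Z$ occurs only if $m\Gamma'(u)<4$ or $\Gamma'(u)>1/8$. For $u\le1/16$ this has probability at most $Ce^{-cmu}$. So (19) and (2) give
$$|\mathbb EZ(u)-g(u)|\le\sum_{j\in\mathcal J}1_{A_j'}(u)\frac{g(\alpha_j)}{\sqrt{\alpha_j}}\,e_j(L_j)+Cg(u)(1-u)e^{-cmu}+1_{u>1/16}\,\beta_m(u).$$
We integrate the three terms against $dQ$.

- The first gives at most $C\sum_je_j(L_j)(\kappa_{j-1}+\kappa_j+\kappa_{j+1})\le C\rho_0\|F\|_*$, by (17) and (4).
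- The second gives at most $Cm^{-1/2}\sum_{j\ge1}\kappa_j\sqrt{y_j}e^{-cy_j}+Ce^{-cm}\|F\|_*\le Cm^{-1/2}\|F\|_*$.
- The third gives at most $Cm^{-1/2}\|F\|_*$, by Lemma 6.

Hence $\mathbb E(T-\nu(F))^2\le C\rho(\varepsilon m)^2\|F\|_*^2$. Since $\rho$ is non-increasing, we may enlarge $K$ to be at least $3/\varepsilon$ without affecting the lower bounds. With (3), this completes the proof of Theorem 2. ∎

### 6.4 Proofs of Theorems 3 and 4

In this subsection $y_j=n\alpha_j$. Note that $\omega_j$ is non-increasing and that $\omega_j(s/k)\le k\,\omega_j(s)$ for integers $k\ge1$.

*Proof of Theorem 3a.* We compare $E_j$ with $\omega_j$ through the identity
$$2g(u)-g(u+h)-g(u-h)=\int(h-|a-u|)_+\,a^{-1}\,d\mu(a). \tag{20}$$
With (P1) it gives $sE_j(s)\le C\sum_{|i-j|\le1}\omega_i(s)$ for $s\ge1$. Use this for the terms of $\rho(n)$ with $y_j\ge1$, shifting the sequence $x$ by one place where needed. Use (7) for the terms with $y_j<1$. We obtain
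$$\sqrt n\,\rho(n)\le C\,\Omega_n\qquad\text{for all real }n>0. \tag{21}$$

For the converse let $s\ge8$ and $h=\alpha_j/s$. Let $B\subset I_j$ be an interval of length at most $h$ with midpoint $u$, so that $u\pm h\in A_j'$. Let $P_s$ be the best approximation of $g$ on $A_j$ of degree at most $s$. By (20),
$$\frac{\mu(B)}{2s}\le4g(\alpha_j)E_j(s)+h^2\|P_s''\|_{A_j'} .$$
Up to a constant, $P_s$ is the finite sum of the differences $P_{s2^{-i}}-P_{s2^{-i-1}}$, $i\ge0$. Applying (8) with $k=2$ to each difference gives
$$\omega_j(s)\le Cs\sum_{i\ge0}4^{-i}E_j(s2^{-i}).$$
At most six indices satisfy $1\le y_j<64$. Therefore
$$\Omega_n\le C+C\sqrt n\sum_{i\ge0}4^{-i}\rho(n4^{-i}). \tag{22}$$

The function $\sqrt n\rho(n)$ is bounded on $(0,1]$, and $\rho$ is monotone. So by (21) and (22), $\Omega_n$ is bounded if and only if $\sqrt n\rho(n)$ is bounded on $(0,\infty)$. In that case Theorem 2a provides the estimator. Otherwise apply Theorem 2b with
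$$\sqrt n\,\delta_n=\Big(1+\max_{k\le n}\sqrt k\,\rho(Kk)\Big)^{1/2}\to\infty .\qquad∎$$

*Proof of Theorem 3b.* For $j\ge3$ put $b_{j,n}=\sqrt{y_j}\,\sup_{I_j}\beta_n/g(\alpha_j)$. Then
$$\sqrt n\int_{I_j}\beta_n\,dQ\le b_{j,n}\kappa_j, \tag{23}$$
and $b_{j,n}\le C\min(1,\sqrt{y_j})$ by (2).

Let $y_j\ge1$, $u\in I_j$ and $h=\alpha_j/\sqrt{y_j}$. By (6), the levels $a\le\alpha_j/4$ contribute at most $Cg(\alpha_j)/y_j$ to $\beta_n(u)$. So do the levels $a>2\alpha_j$, because for them $\beta_{n,a}(u)\le\operatorname{Var}\Gamma_n(u)/(a-u)\le1/n$. For the remaining levels, $\mathbb E(\Gamma_n(u)-u)^4\le4h^4$ gives
$$\beta_{n,a}(u)\le Ch\,(1+|a-u|/h)^{-3}. \tag{24}$$
Hence $b_{j,n}\le Cy_j^{-1/2}+C\sum_{|i-j|\le1}\omega_i(\sqrt{y_j})$.

If $y_j$ exceeds an absolute constant, the Berry–Esseen theorem gives $\beta_{n,a}(u)\ge ch$ for $|a-u|\le h$. Then $b_{j,n}\ge c\,\omega_j(\sqrt{y_j})$. Together,
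$$1+\Big(\sum_{j\ge3}b_{j,n}^2\Big)^{1/2}\asymp\Lambda_n. \tag{25}$$
The upper bound on the risk follows from (3)–(5), (23), (25) and Lemma 6.

For the lower bound fix $j_0\ge3$. For $j_0\le j\le\log_2n$ choose a subinterval of $I_j$ on which $\beta_n\ge\frac12\sup_{I_j}\beta_n$. Spread the mass $z_j\sqrt{\alpha_j}/g(\alpha_j)$ uniformly over it, where $(z_j)$ is the vector of these $b_{j,n}$ normalized to length one (or zero, if they all vanish). Call the resulting measure $\chi_{n,j_0}$. By (25),
$$\sqrt n\int\beta_n\,d\chi_{n,j_0}\ge c\Lambda_n-C\sqrt{j_0}.$$
The choice $dQ=du+\chi_{n,3}$ is elementary and has $\|F\|_*\le C$ by (4). Rescaling, and combining with $\mathcal R_n\ge c_Hn^{-1/2}$, proves the lower bound on the risk.

If $\Lambda_n$ is unbounded, take $dQ=du+\sum_l2^{-l}\chi_{n_l,j_l}$. Here $j_l>\log_2n_{l-1}$, and $n_l$ is chosen so that $2^{-l}(c\Lambda_{n_l}-C\sqrt{j_l})\ge l$. This defines an elementary $F\in\mathcal F_\mu$. As $\beta_n\ge0$, the mean of $\sqrt{n_l}(\widehat\nu_{n_l}-\nu(F))$ is at least $l$. Its variance is bounded by (5), so the sequence is not tight.

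Now let $\Lambda_n$ be bounded and $Q$ continuous. Write
$$\widehat\nu_n-\nu(F)=-\int J(u)\,(\Gamma_n(u)-u)\,dQ(u)+\mathrm{Rem}_n .$$
The first term is a mean of centred i.i.d. variables with variance $\sigma_\mu^2(F)$. By concavity $\mathrm{Rem}_n\ge0$, and its expectation is $\int\beta_n\,dQ$. By (23), (25) and Lemma 6, for every $j_0\ge3$,
$$\limsup_n\sqrt n\,\mathbb E\,\mathrm{Rem}_n\le C\sup_n\Lambda_n\,\Big(\sum_{j\ge j_0}\kappa_j^2\Big)^{1/2}.$$
Letting $j_0\to\infty$ proves the normal limit.

Finally, (24) and the two bounds preceding it give $\int_{I_j}\beta_n\,du\le Cg(\alpha_j)/n$ for $y_j\ge1$. Under the conditions of the remark after Theorem 3, (23) therefore holds with $b_{j,n}$ replaced by a constant multiple of $\min(y_j^{1/2},y_j^{-1/2})$. This sequence is bounded in $\ell^2$, so the same argument proves the remark. ∎

*Proof of Theorem 4.* We first show that, for arbitrary $w_j\in[0,1]$,
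$$1+\sup_{x\in\mathcal B}\sum_{3\le j\le\log_2n}\frac{x_jw_j}{\tau(x_j)}\asymp R_n. \tag{26}$$
Write $R=R_n$ and $\tau_j=\tau(w_j/R)$.

If $x_j^2\le w_j/R$, then $\tau(x_j)^2\ge\tau_j^2/2$. By Cauchy–Schwarz these terms sum to at most $\sqrt2R$. In the other terms $w_j<Rx_j^2$, so they sum to at most $R$.

For the lower bound we may assume $R>1$, and then $\sum w_j^2/\tau_j^2=R^2$. The sequence $x_j=w_j/(R\tau_j)$ lies in $\mathcal B$ and has $\tau(x_j)^2=\tau_j^2+\log\tau_j\le2\tau_j^2$. It gives a sum of at least $R/\sqrt2$. This proves (26).

a. Here $\omega_j(s)=w_j$ for all $s$, so $\Omega_n$ is the left side of (26). On $[\alpha_j/2,3\alpha_j/2]$ the function $g$ is an affine function minus $p_j|u-\alpha_j|/(2\alpha_j)$. By (P4), $E_j(s)\ge cw_j/s$ for $s\ge1$. With (21) this gives $\sqrt n\rho(n)\asymp\Omega_n\asymp R_n$.

Replacing $n$ by $Kn$ or $n/K$ changes $\Omega_n$ by a bounded amount. So Theorem 2a gives $\mathcal R_n\asymp R_n/\sqrt n$. The criterion for $\Omega_n$ follows from
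$$\log(e/w)\le\log(eR/w)\le\log(eR)\log(e/w),\qquad R\ge1\ge w>0 .$$
The criterion for $\Lambda_n$ is immediate.

b. Since $\omega_j\le1$, (26) with $w_j=1$ gives $\Omega_n\le C\sqrt{\log n/\log\log n}$ for $n\ge16$, and $\Omega_n\le C$ for smaller $n$. The claim follows from (21) and Theorem 2a. ∎
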